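\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\clo}{\overline{\omega}}

\begin{document}

\title{\bf Finite Codimensional Controllability of Waves, and a Necessary and Sufficient Geometric Condition for Control Regions with Porous Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric control condition is sufficient, but not necessary, for controlling waves from an open set $\omega$, because a ray may run along $\partial\omega$ without entering $\omega$. We give a necessary and sufficient condition when $\partial\omega$ is porous, which covers all Lipschitz and all polyhedral regions. On every smooth closed connected Riemannian manifold, the wave equation with a bounded time and space dependent potential is finite codimensional exactly controllable at time $T$ if and only if the time that geodesics of length $T$ spend in the closure of $\omega$ has a positive lower bound. For time independent potentials, the same condition characterizes exact controllability. Both results hold also for the Dirichlet problem on compact manifolds with smooth boundary, provided that the rays missing $\omega$ meet that boundary only transversally. As a consequence, the generalized geometric control condition of Burq and G\'erard implies uniform stabilization on every closed manifold, for piecewise continuous dampings with porous interfaces.
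\end{abstract}

\noindent{\bf Key Words}. Finite codimensional controllability, wave equation, geometric control condition, grazing ray, unique continuation, stabilization.

\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93B07, 35L05, 35B60, 93D15.

\section{Introduction}

Since the classical works \cite{RT,BLR}, it has been understood that the controllability of waves is decided by the rays of geometric optics. To be precise, let $M$ be a smooth compact connected Riemannian manifold of dimension $n\ge2$, with or without boundary. Let $\omega$ be a nonempty open subset of $M$, let $T>0$, and put $Q=(0,T)\times M$. For a real potential $a\in L^\infty(Q)$, consider the system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_{tt}-\Delta y+a(t,x)y=\chi_\omega u&\mbox{in }Q,\\
y=0&\mbox{on }(0,T)\times\partial M,\\
y(0)=y_t(0)=0&\mbox{in }M.
\end{array}\right.
\end{equation}
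It is exactly controllable at time $T$ if the states $(y(T),y_t(T))$ produced by controls $u\in L^2(Q)$ fill $H^1_0(M)\times L^2(M)$. It is {\it finite codimensional exactly controllable} if they form a closed subspace of finite codimension.

The second notion is due to Liu, L\"u and Zhang \cite{LLZ}, who showed that it yields nontrivial multipliers in optimal control problems with endpoint constraints. It is also the natural notion for time dependent potentials, for which exact controllability may fail even when every ray meets $\omega$ (\cite{LLZZ}).

Two geometric facts are established in \cite[Propositions 6.2 and 6.3]{LLZ} for Euclidean domains. If every ray of length $T$ meets $\omega$ (the geometric control condition), then \eqref{sys} is finite codimensional exactly controllable. If some transversally reflected ray misses the closure $\clo$, then it is not. The case of rays that touch $\partial\omega$ without entering $\omega$ is left undecided.

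This gap has been present since the beginning of the subject, already for $a=0$ and $\partial M=\emptyset$. It disappears when $\chi_\omega$ is replaced by a continuous function (see \cite{BG97,BG}). For characteristic functions, the closest results that we know are the following.
\begin{itemize}
\item[1)] Lebeau \cite{Le92} observed that an open hemisphere controls the sphere, although the equator never enters it. Zhu \cite{Zhu} extended this example to Zoll surfaces of revolution.
\item[2)] On closed manifolds, Humbert, Privat and Tr\'elat \cite{HPT} bounded the high frequency observability constant from below by the least time a ray spends in $\omega$, and from above by the least time a ray spends in $\clo$. This settles the question when no ray spends a positive time on $\partial\omega$.
\item[3)] Burq and G\'erard \cite{BG} proposed a generalized geometric control condition for rough dampings, in terms of averages over thin tubes. They proved that it is always necessary, and that it is sufficient for unions of polygons on a flat two dimensional torus. Rouveyrol \cite{Ro} obtained sufficient conditions for polyhedra on flat tori of higher dimension.
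\end{itemize}
The positive results for grazing rays thus concern special geometries. To our knowledge, no characterization was available on a general surface, even for smooth $\partial\omega$.

Our purpose is to give one. We assume that $\partial\omega$ is porous (Definition \ref{dpor}), which is far weaker than Lipschitz regularity. If $\partial M\ne\emptyset$, we also assume that the rays missing $\omega$ meet $\partial M$ only transversally. Under these assumptions, we prove in Theorem \ref{main} that \eqref{sys} is finite codimensional exactly controllable at time $T$ if and only if
$$
{\bf (G)}\qquad g_T:=\inf_{\gamma}\big|\{t\in[0,T]\ |\ \gamma(t)\in\clo\}\big|>0,
$$
where $\gamma$ runs over all rays. If $a$ does not depend on $t$, then {\bf (G)} is equivalent to exact controllability at the same time $T$. The necessity of {\bf (G)} is essentially known, by 2) and 3) above. The new part is its sufficiency.

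In the borderline cases, {\bf (G)} is destroyed by any shrinking of $\omega$, while a wave of frequency $1/h$ follows a ray only up to a distance $h^{1/2}$. We work at this scale. By {\bf (G)} and porosity, every ray is accompanied for a positive time by balls of radius comparable to $h^{1/2}$, which lie in $\omega$ at distance $O(h^{1/2})$ from it. Seen from the ray and magnified, the wave equation becomes a Schr\"odinger equation with a time dependent quadratic Hamiltonian.

The key step is a unique continuation theorem for this equation, from a ball and a set of times of positive measure, with no analyticity in time (Theorem \ref{uc}). By duality, each Gaussian wave packet is produced, up to a small error, by a control that is supported in those balls and is itself a wave packet. These controls can then be superposed. The decomposition into wave packets is that of \cite{CF}. The idea of deducing a uniform estimate from uniqueness for all weak limits goes back to Beurling's work on sampling \cite{Be}.

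We do not treat arbitrary measurable sets $\omega$, for which the question raised by \cite{BG} is not settled here. Nor do we treat regions that move in time, for which further obstructions occur (see \cite{NWX,NX}). Our constants come from compactness and are not explicit.

Section \ref{spre} collects notations and standard tools. In Section \ref{smain}, the main theorem is stated and reduced to an estimate for wave packets. Section \ref{suc} contains the unique continuation theorem, and Section \ref{spack} proves the estimate. Section \ref{sapp} gives applications to stabilization and optimal control, and Section \ref{sex} gives two examples. The Appendix derives a propagation formula used in the proofs.

\section{Notations, notions and some preliminary results}\label{spre}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of the complex space $L^2(M)$, and $|E|$ for the Lebesgue measure of a set $E$. With the Dirichlet condition on $\partial M$, put
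$$
\Lambda=\sqrt{-\Delta},\qquad U(t)=e^{-it\Lambda}.
$$
Also, $D=-i\nabla$, $\cS=\cS(\R^n)$ is the Schwartz space, and $p(x,\xi)$ is the Riemannian length of the covector $\xi$ at $x$. Closures and boundaries are taken in $M$, so that $\partial\omega=\clo\setminus\omega$.

\begin{definition}\label{dpor}
A set $F\subset M$ is called porous if there are $\kappa,r_0>0$ such that every ball of radius $r\le r_0$ contains a ball of radius $\kappa r$ that does not meet $F$.
\end{definition}

Compact Lipschitz hypersurfaces are porous, and so are many fractals, such as the von Koch curve. Subsets and finite unions of porous sets are porous. Hence, the open sets with porous boundary are stable under finite unions and intersections.

A {\it ray} is the projection $\gamma:[0,T]\to M$ of a generalized bicharacteristic, parametrized by time (\cite[Section 24.3]{Ho}). If $\partial M=\emptyset$, the rays are the unit speed geodesics. Every sequence of generalized bicharacteristics with $p=1$ has a subsequence that converges uniformly on $[0,T]$ to another one.

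A ray is {\it transversal} if it meets $\partial M$ finitely many times, and never tangentially. Near the bicharacteristic of a transversal ray, all rays are transversal, and the reflected Hamiltonian flow of $p$ is smooth and symplectic away from the instants of reflection. Our assumptions are the following.

\smallskip
\noindent{\bf (P)} The set $\partial\omega$ is porous.

\smallskip
\noindent{\bf (R)} Every ray with $\gamma(t)\notin\omega$ for all $t\in(0,T)$ is transversal.

\smallskip
\noindent Note that {\bf (R)} always holds when $\partial M=\emptyset$.

Next, consider the adjoint equation
\begin{equation}\label{adj}
\phi_{tt}-\Delta\phi+a\phi=0\ \mbox{ in }Q,\qquad \phi=0\ \mbox{ on }(0,T)\times\partial M,
\end{equation}
with final datum $\phi_T=(\phi(T),\phi_t(T))\in\cX:=L^2(M)\times H^{-1}(M)$.

\begin{lemma}[{\cite[Theorems 3.2 and 3.3]{LLZ}}]\label{lgar}
The system \eqref{sys} is finite codimensional exactly controllable if and only if there are a constant $C$ and a compact operator $G$ from $\cX$ to a Banach space $X$ such that
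\begin{equation}\label{gar}
\|\phi_T\|_{\cX}\le C\big(\|\chi_\omega\phi\|_{L^2(Q)}+\|G\phi_T\|_X\big),\qquad\forall\,\phi_T\in\cX.
\end{equation}
\end{lemma}

Exact controllability corresponds to $G=0$. As in \cite{LLZ}, the difference of the solutions with potentials $a$ and $0$ and the same datum is bounded in $H^1(Q)$ by $C\|\phi_T\|_\cX$. It therefore defines a compact operator from $\cX$ to $L^2(Q)$. Thus the validity of \eqref{gar} does not depend on $a$. The same is true if the observation is restricted to a subinterval of $(0,T)$.

Now we introduce wave packets. Fix a chart in the interior of $M$, and a cut-off function $\chi$ supported in it and equal to $1$ near the points $x$ under consideration. For $h>0$, $\rho=(x,\xi)$ and $\varphi\in L^2(\R^n)$, set
$$
(W_\rho\varphi)(z)=h^{-n/4}\chi(z)\,e^{i\xi\cdot(z-x)/h}\,\varphi\Big(\frac{z-x}{h^{1/2}}\Big).
$$
Let $\{e_\alpha\}$ be the Hermite basis of $L^2(\R^n)$, so that $e_0$ is a Gaussian. Let $\cH$ be the Hilbert space with norm
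$$
\|\varphi\|_{\cH}^2=\sum_\alpha(1+|\alpha|)^{n+1}\big|(\varphi,e_\alpha)_{L^2(\R^n)}\big|^2 .
$$
The space $\cS$ is continuously and densely embedded in $\cH$. For $v\in L^2(M)$, put
$$
\cW[v](\rho)=\Big(\sum_\alpha(1+|\alpha|)^{-n-1}|(v,W_\rho e_\alpha)|^2\Big)^{1/2}.
$$

\begin{lemma}\label{lbes}
For all $v\in L^2(M)$ and $\varphi\in\cH$,
$$
|(v,W_\rho\varphi)|\le\|\varphi\|_\cH\,\cW[v](\rho)\qquad\mbox{and}\qquad h^{-n}\int\cW[v](\rho)^2\,d\rho\le C\|v\|^2 .
$$
\end{lemma}

\begin{proof}
The first assertion is the Cauchy--Schwarz inequality. Plancherel's theorem in $\xi$, followed by an integration in $x$, gives $\int|(v,W_\rho e_\alpha)|^2d\rho\le Ch^n\|v\|^2$, with $C$ independent of $\alpha$. It remains to note that $\sum_\alpha(1+|\alpha|)^{-n-1}<\infty$.
\end{proof}

The propagation of wave packets is classical (\cite{Ra,CR}). We use it in the following setting. Fix a bicharacteristic over a transversal ray, which passes through a point $\rho_0$ over the interior of $M$ at a time $t_0$. For $\rho$ near $\rho_0$, let
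$$
\Phi_t\rho=(x_\rho(t),\xi_\rho(t))
$$
be the reflected flow of $p$, normalized by $\Phi_{t_0}\rho=\rho$. Let $I\subset(0,T)$ be a finite union of disjoint compact intervals, on each of which $x_{\rho_0}(\cdot)$ stays in one interior chart. On each interval, we use the corresponding chart.

\begin{lemma}\label{lprop}
There is a compact neighborhood $\cO$ of $\rho_0$ such that, for $\rho\in\cO$, $t\in I$ and $\varphi\in\cS$,
\begin{equation}\label{prop}
U(t-t_0)W_\rho\varphi=W_{\Phi_t\rho}\big(K_{\rho,t}\varphi+r_h\big)+O_{L^2(M)}(h^\infty),
\end{equation}
where $r_h\to0$ in $\cS$ as $h\to0$. Both remainders are uniform in $\rho$, in $t$, and in $\varphi$ in bounded subsets of $\cS$. The operators $K_{\rho,t}$ do not depend on $h$, and have the following properties.

\smallskip
\noindent{\bf (1)} Each $K_{\rho,t}$ is an automorphism of $\cS$ and of $\cS'$, and a nonzero multiple of a unitary operator on $L^2(\R^n)$. The maps $(\rho,t)\mapsto K_{\rho,t}^{\pm1}\varphi$ are continuous into $\cS$.

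\smallskip
\noindent{\bf (2)} Let $t_*$ be an interior point of $I$, and $H=\partial^2_{\xi\xi}p(\Phi_{t_*}\rho)$. For $t$ near $t_*$ and $\psi\in\cS'$,
\begin{equation}\label{short}
\big(K_{\rho,t}K_{\rho,t_*}^{-1}\psi\big)(y)=c(t)\,e^{iA(t)y\cdot y/2}\,\big(e^{iS(t)D\cdot D/2}\psi\big)(L(t)y).
\end{equation}
Here $c(t)\ne0$, the matrices $A(t)$ and $S(t)$ are real and symmetric, and
$$
L(t)={\rm Id}+O(|t-t_*|),\qquad S(t)=-(t-t_*)H+O(|t-t_*|^2).
$$
\end{lemma}

Since the precise form \eqref{short} matters, we derive Lemma \ref{lprop} in the Appendix. The last tool is the propagation of semiclassical measures.

\begin{lemma}\label{lmeas}
Let $h_k\to0$, $\|v_k\|=1$ and $v_k=\chi_{[1/2,2]}(h_k\Lambda)v_k$. Suppose that $\int_\tau^{T-\tau}\|\chi_\omega U(t)v_k\|^2dt\to0$ for every $\tau>0$. Then there is a generalized bicharacteristic $\rho(\cdot)$ with the following properties. Its ray misses $\omega$ for all $t\in(0,T)$. Moreover, if $t_0\in(0,T)$ and $\rho(t_0)$ lies over the interior of $M$, then for every neighborhood $\cO$ of $\rho(t_0)$, with $h=h_k$ in $W_\rho$,
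$$
\limsup_{k\to\infty}\ h_k^{-n}\int_\cO|(U(t_0)v_k,W_\rho e_0)|^2d\rho>0 .
$$
\end{lemma}

This restates known facts. A subsequence of $U(\cdot)v_k$ has a nonzero semiclassical measure, which vanishes over $(0,T)\times\omega$. Its support is a union of generalized bicharacteristics. This is Egorov's theorem if $\partial M=\emptyset$. Otherwise, see \cite{Le96,BL}, and \cite{BDL} for boundaries with contacts of infinite order. Over the interior, the measure has the form $\mu_t\,dt$, where $\mu_t$ is transported by the flow. Up to a smooth positive factor, $\mu_t$ is the weak limit of $h_k^{-n}|(U(t)v_k,W_\rho e_0)|^2d\rho$ (see \cite{Zw}).

\section{Finite codimensional exact controllability}\label{smain}

The main result of this paper is the following.

\begin{theorem}\label{main}
Suppose that {\bf (P)} and {\bf (R)} hold. Then the following four assertions are equivalent:

\smallskip
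\noindent{\bf (1)} For some $a\in L^\infty(Q)$, the system \eqref{sys} is finite codimensional exactly controllable at time $T$.

\smallskip
\noindent{\bf (2)} For every $a\in L^\infty(Q)$, it is finite codimensional exactly controllable at time $T$.

\smallskip
\noindent{\bf (3)} For every time independent $a\in L^\infty(M)$, it is exactly controllable at time $T$.

\smallskip
\noindent{\bf (4)} The condition {\bf (G)} holds.
\end{theorem}

\begin{remark}
Let $\partial M=\emptyset$. Porous sets have measure zero, and the time spent in $\clo$ is an upper semicontinuous function of the geodesic. Hence, under {\bf (P)}, the condition {\bf (G)} says that {\rm almost every} geodesic of length $T$ spends at least a fixed positive time in $\omega$ itself.
\end{remark}

The proof rests on the following estimate, which is established in Section \ref{spack}. The ray in it need not meet $\omega$.

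\begin{proposition}\label{key}
Suppose that {\bf (P)} and {\bf (G)} hold. Let the bicharacteristic of a transversal ray pass through a point $\rho_0$ over the interior of $M$ at a time $t_0\in(0,T)$. Then there are a neighborhood $\cO$ of $\rho_0$ and a number $\tau>0$ with the following property. For every $\eta>0$, there are $C_\eta,h_\eta>0$ such that
\begin{equation}\label{keyest}
h^{-n}\int_\cO|(U(t_0)v,W_\rho e_0)|^2d\rho\le C_\eta\int_\tau^{T-\tau}\|\chi_\omega U(t)v\|^2dt+\eta\|v\|^2
\end{equation}
for all $h\le h_\eta$ and $v\in L^2(M)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly, each of {\bf (2)} and {\bf (3)} implies {\bf (1)}. The remaining implications take four steps.

\smallskip
\noindent{\bf Step 1.} We show that {\bf (1)} implies {\bf (4)}. By {\bf (1)}, the inequality \eqref{gar} holds for $a=0$. Let $\gamma$ be a transversal ray, with $\rho_0$ and $t_0$ as in Lemma \ref{lprop}, and put
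\begin{equation}\label{beam}
\phi^h(t)=U(t-t_0)W_{\rho_0}e_0/\|W_{\rho_0}e_0\|.
\end{equation}
Then $\|\phi^h(t)\|=1$, and $\phi^h_T\to0$ weakly in $\cX$, so that $G\phi^h_T\to0$. By \eqref{prop}, $\|\chi_\omega\phi^h(t)\|\to0$ whenever $\gamma(t)\notin\clo\cup\partial M$. Hence \eqref{gar} gives
\begin{equation}\label{low}
\big|\{t\in[0,T]\ |\ \gamma(t)\in\clo\}\big|\ge C^{-2}
\end{equation}
for every transversal ray.

If $g_T=0$, there are rays $\gamma_k$ whose time in $\clo$ tends to $0$. We may assume that their bicharacteristics converge. Since $\omega$ is open, the limit ray misses $\omega$, and so it is transversal by {\bf (R)}. Then $\gamma_k$ is transversal for large $k$, which contradicts \eqref{low}.

\smallskip
\noindent{\bf Step 2.} From now on, assume {\bf (4)}. We claim that there are $\tau,h_0,C>0$ such that
\begin{equation}\label{semi}
\|v\|^2\le C\int_\tau^{T-\tau}\|\chi_\omega U(\pm t)v\|^2dt\quad\mbox{whenever }h\le h_0\mbox{ and }v=\chi_{[1/2,2]}(h\Lambda)v.
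\end{equation}
By complex conjugation, it is enough to treat the sign $+$. If the claim fails, there are $h_k\le1/k$ and $v_k=\chi_{[1/2,2]}(h_k\Lambda)v_k$ with
$$
\|v_k\|=1,\qquad\int_{1/k}^{T-1/k}\|\chi_\omega U(t)v_k\|^2dt\le1/k.
$$
Lemma \ref{lmeas} provides a bicharacteristic $\rho(\cdot)$, whose ray is transversal by {\bf (R)}. Choose $t_0\in(0,T)$ which is not an instant of reflection, and apply Proposition \ref{key} at $\rho(t_0)$. Since $\eta$ is arbitrary, the left side of \eqref{keyest}, with $v=v_k$ and $h=h_k$, tends to $0$. This contradicts Lemma \ref{lmeas}.

\smallskip
\noindent{\bf Step 3.} We prove {\bf (2)}. Let $\phi$ solve \eqref{adj} with $a=0$, for all $t\in\R$. Then $\phi=U(t)v_++U(-t)v_-$, plus an affine function of $t$ if $\partial M=\emptyset$. Take a real $\beta\in C_0^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\beta(2^{-j}s)^2=1$ for $s>0$. Then
$$
\beta(\mp hD_t)\phi=U(\pm t)\beta(h\Lambda)v_\pm .
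$$
Take also $\zeta\in C_0^\infty(0,T)$ with $\zeta=1$ on $[\tau,T-\tau]$. The kernel of the commutator $[\zeta,\beta(\mp hD_t)]$ is bounded by $C(1+|t-s|/h)^{-2}(1+|s|)^{-2}$. Since $\|\phi(s)\|\le C(1+|s|)\|\phi_T\|_\cX$, the commutator applied to $\phi$ has norm at most $Ch\|\phi_T\|_\cX$ in $L^2(\R\times M)$. As $\chi_\omega$ commutes with $D_t$, \eqref{semi} yields
$$
\|\beta(h\Lambda)v_\pm\|^2\le C\|\beta(\mp hD_t)(\zeta\chi_\omega\phi)\|^2_{L^2(\R\times M)}+Ch^2\|\phi_T\|_\cX^2 .
$$
Sum over both signs and over $h=2^{-j}$, $j\ge j_0$. For $j_0$ large, the last terms are absorbed, and we obtain
\begin{equation}\label{garz}
\|\phi_T\|_\cX\le C\big(\|\zeta\chi_\omega\phi\|_{L^2(Q)}+\|G\phi_T\|_X\big),
\end{equation}
where $G$ is a spectral projection of finite rank. By the observation after Lemma \ref{lgar}, \eqref{garz} holds for every $a\in L^\infty(Q)$, with another compact operator $G$. This proves {\bf (2)}.

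\smallskip
\noindent{\bf Step 4.} We prove {\bf (3)} by the argument of \cite{BLR}. Let $a=a(x)$. Denote by $N$ the space of solutions of \eqref{adj} with $\chi_\omega\phi=0$ in $Q$, and by $N'$ the space of those with $\zeta\chi_\omega\phi=0$. By \eqref{garz}, $N'$ is finite dimensional.

If $\phi\in N$, its difference quotients in $t$ with small increments belong to $N'$. Hence $\phi_t\in N'$, and therefore $\phi_t\in N$. If $N\ne\{0\}$, then $\partial_t$ has an eigenvector $e^{\mu t}w(x)$ in $N$. We get $\Delta w=(\mu^2+a)w$ in $M$ and $w=0$ in $\omega$, so $w=0$ by elliptic unique continuation. This is a contradiction, and thus $N=\{0\}$.

Finally, if \eqref{gar} failed with $G=0$, there would be data of norm $1$ whose observations tend to $0$. By \eqref{garz}, a subsequence would converge in $\cX$ to the datum of a nonzero element of $N$. This proves {\bf (3)}.
\end{proof}

\section{A unique continuation theorem}\label{suc}

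For $\psi\in\cS'$ and a real symmetric matrix $S$, write $\psi_S=e^{iSD\cdot D/2}\psi$. If $H\ge0$, then $\psi_{-tH}$ extends holomorphically to a half plane in $t$, and uniqueness from sets of times of positive measure is classical. The curve $S(t)$ in \eqref{short} is not analytic in general. The following result shows that it may nevertheless be replaced by its tangent line.

\begin{theorem}\label{uc}
Let $H\ge0$ be a real symmetric matrix, and let $S(t)=-tH+O(t^2)$ be real symmetric matrices defined for small $t$. Let $Z\subset\R$ be a measurable set with $0$ as a point of density, and let $B\subset\R^n$ be an open ball. If $\psi\in\cS'$ satisfies
$$
\psi_{S(t)}=0\ \mbox{ in }B\quad\mbox{for all small }t\in Z,
$$
then $\psi=0$ in $B+H(\R^n)$.
\end{theorem}

\begin{proof}
Let $f\in C_0^\infty(B)$ be a Gevrey function of order $3/2$. Its inverse Fourier transform satisfies
\begin{equation}\label{gev}
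|\partial^\alpha\check f(\xi)|\le C_\alpha e^{-c|\xi|^{2/3}}.
\end{equation}
With the bilinear pairing of $\cS'$ and $\cS$, put
$$
F(t)=\langle\psi_{-tH},f\rangle=\langle\hat\psi,e^{-itH\xi\cdot\xi/2}\check f\rangle .
$$

\noindent{\bf Step 1.} We prove that
\begin{equation}\label{flat}
|F(t)|\le Ce^{-c/|t|}\quad\mbox{for all small }t\in Z\setminus\{0\}.
\end{equation}
Fix such a $t$, and put $E=-tH-S(t)$, so that $|E|\le Ct^2$. Consider
$$
q(s)=\langle\psi_{S(t)+sE},f\rangle,\qquad s\in[0,1].
$$
Then $q(1)=F(t)$. Differential operators do not enlarge supports, and therefore
$$
q^{(k)}(0)=\big\langle\psi_{S(t)},(iED\cdot D/2)^kf\big\rangle=0,\qquad\forall\,k\ge0 .
$$
Since $\hat\psi$ is tempered, there is an integer $m$ such that
$$
|\langle\hat\psi,\varphi\rangle|\le C\max_{|\alpha|\le m}\sup_\xi(1+|\xi|)^m|\partial^\alpha\varphi(\xi)|,\qquad\forall\,\varphi\in\cS.
$$
Apply this to $\varphi=(iE\xi\cdot\xi/2)^ke^{i(S(t)+sE)\xi\cdot\xi/2}\check f$. By \eqref{gev}, for $k\ge1$,
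$$
|q^{(k)}(s)|\le C^{k+1}|E|^k\sup_\xi(1+|\xi|)^{2k+2m}e^{-c|\xi|^{2/3}}\le C^{k+1}|E|^kk^{3k},
$$
where the constants do not depend on $k$, $s$ or $t$. Taylor's formula and $k!\ge(k/e)^k$ give
$$
|F(t)|\le C(C_1|t|k)^{2k}.
$$
Taking for $k$ the integer part of $1/(eC_1|t|)$, we obtain \eqref{flat}.

\smallskip
\noindent{\bf Step 2.} We prove that $F\equiv0$. Since $H\ge0$, the function $F$ extends continuously to ${\rm Im}\,t\le0$ and holomorphically to ${\rm Im}\,t<0$, with $|F(t)|\le C(1+|t|)^m$. Thus $(t-i)^{-m}F(t)$ is a bounded holomorphic function in the lower half plane. Unless it vanishes identically, $\log|F|$ is locally integrable on $\R$ (\cite[Chapter III]{Ko}).

On the other hand, $0$ is a point of density of $Z$, and so
$$
\int_{Z\cap(-\varepsilon,\varepsilon)}\frac{dt}{|t|}=\infty\qquad\mbox{for every }\varepsilon>0.
$$
By \eqref{flat}, $\log|F|$ is not integrable near $0$. Hence $F\equiv0$.

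\smallskip
\noindent{\bf Step 3.} The Gevrey functions above are dense in $C_0^\infty(B)$. Therefore the distribution $w(t,y)=\psi_{-tH}(y)$ vanishes in $\R\times B$. If $H=0$, this is the conclusion. Otherwise, we use the equation
$$
D_tw+\tfrac12(HD\cdot D)w=0 .
$$
A characteristic hyperplane of this operator has a normal $(\sigma,\nu)$ with $H\nu\cdot\nu=0$, that is, $H\nu=0$. It is thus invariant under translations by $\{0\}\times H(\R^n)$. Consequently, every characteristic hyperplane that meets the open convex set $\R\times(B+H(\R^n))$ also meets $\R\times B$. By Holmgren's theorem, in the form \cite[Theorem 8.6.8]{Ho}, $w$ vanishes in the larger set. Since $w$ is continuous in $t$ with values in $\cS'$, we may take $t=0$.
\end{proof}

\section{Observation of wave packets}\label{spack}

In this section we prove Proposition \ref{key}, and we work under its assumptions. Choose $I\subset(0,T)$ as in Lemma \ref{lprop}, with $|[0,T]\setminus I|\le g_T/2$, and choose $\tau>0$ with $I\subset[\tau,T-\tau]$. After shrinking the neighborhood $\cO$ of that lemma, we have
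\begin{equation}\label{half}
\big|\{t\in I\ |\ x_\rho(t)\in\clo\}\big|\ge g_T/2\quad\mbox{for all $\rho$ in a neighborhood of }\cO .
\end{equation}
For an open ball $B\subset\R^n$, define
$$
Z(B;h,\rho)=\big\{t\in I\ \big|\ x_\rho(t)+h^{1/2}\overline B\subset\omega\big\},
$$
where the inclusion is read in the chart attached to $t$. We need two lemmas. The first is the only place where porosity is used.

\begin{lemma}\label{lball}
There are $c_0>0$ and a finite family of balls such that, for all small $h$ and all $\rho\in\cO$, some ball $B$ of the family satisfies $|Z(B;h,\rho)|\ge c_0$.
\end{lemma}

\begin{proof}
Put $r=h^{1/2}$, and let $\mathcal B\subset\R^{2n}$ be the ball with center $\rho$ and radius $r$. For a fixed large $C_0$, let $R_t$ be the closed cube with center $x_\rho(t)$ and side $C_0r$. Then $\Phi_t(\mathcal B)\subset R_t\times B(\xi_\rho(t),C_0r)$ for $t\in I$. Since $\Phi_t$ preserves volume,
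$$
\big|\{\rho'\in\mathcal B\ |\ x_{\rho'}(t)\in\clo\}\big|\le Cr^n|\clo\cap R_t| .
$$
Integrating over $I$ and using \eqref{half}, we get $\int_I|\clo\cap R_t|\,dt\ge cr^n$. Hence there is $c_1>0$, independent of $h$ and $\rho$, such that
\begin{equation}\label{dens}
|\clo\cap R_t|\ge c_1|R_t|
\end{equation}
for all $t$ in a subset of $I$ of measure at least $c_1$.

By {\bf (P)}, there is an integer $m$ with the following property: when a small cube is divided into $m^n$ equal closed subcubes, one of them misses $\partial\omega$. Divide $R_t$ in this way $l$ times, where $(1-m^{-n})^l<c_1$. The resulting subcubes that meet $\partial\omega$ have total volume less than $c_1|R_t|$. Each of the others is connected, so it either lies in $\omega$ or is disjoint from $\clo$. Therefore, whenever \eqref{dens} holds, one of the $m^{nl}$ subcubes lies in $\omega$.

After the change of variables $y=(z-x_\rho(t))/r$, the subcubes do not depend on $h$, $\rho$ or $t$. Their inscribed balls form the required family, with $c_0=c_1m^{-nl}$.
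\end{proof}

Call a ball rational if its center and radius are rational. For each rational ball $B$, fix a countable dense subset of $C_0^\infty(B)$. Enumerate all the resulting pairs as $(B_j,f_j)$, $j\ge1$, where $f_j\in C_0^\infty(B_j)$. The second lemma says that a Gaussian packet is approximately reachable, with uniform bounds, by controls made of the profiles $f_j$.

\begin{lemma}\label{lreach}
For every $\varepsilon>0$, there is an integer $J$ with the following property. For all $h\le1/J$ and $\rho\in\cO$, there are measurable functions $c_1,\dots,c_J$ on $I$ such that $|c_j|\le J$, $c_j=0$ outside $Z(B_j;h,\rho)$, and
\begin{equation}\label{reach}
\Big\|e_0-\sum_{j=1}^J\int_Ic_j(t)K_{\rho,t}^{-1}f_j\,dt\Big\|_\cH\le\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Then for some $\varepsilon>0$ and every $k$, the assertion with $J=k$ fails at some $h_k\le1/k$ and $\rho_k\in\cO$. Write $Z_k(B)=Z(B;h_k,\rho_k)$.

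\smallskip
\noindent{\bf Step 1.} Passing to a subsequence, we may assume that:
\begin{itemize}
\item $\rho_k\to\rho\in\cO$;
\item Lemma \ref{lball} gives the same ball $B^0=B(y_0,3\delta)$ for all $k$;
\item $\chi_{Z_k(B)}\to w_B$ weakly$^*$ in $L^\infty(I)$, for $B=B^0$ and for every rational ball $B$.
\end{itemize}
Then $\int_Iw_{B^0}\,dt\ge c_0$, so the set $Z=\{w_{B^0}>0\}$ has positive measure. Fix a point of density $t_*$ of $Z$ in the interior of $I$, and let $V=\dot x_\rho(t_*)$.

For each $s\in\R$, choose a rational ball $B^{(s)}$ with
$$
B(y_0+sV,\delta)\subset B^{(s)}\subset B(y_0+sV,2\delta).
$$
We claim that there is a neighborhood $I_s$ of $t_*$ such that
\begin{equation}\label{sweep}
w_{B^{(s)}}\ge w_{B^0}\quad\mbox{a.e. in }I_s .
\end{equation}
Indeed, if $I_s$ is small and $k$ is large, then
$$
\big|x_{\rho_k}(t+sh_k^{1/2})-x_{\rho_k}(t)-sh_k^{1/2}V\big|\le\delta h_k^{1/2},\qquad\forall\,t\in I_s .
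$$
As $\omega$ does not depend on time, it follows that
$$
\chi_{Z_k(B^{(s)})}(t)\ge\chi_{Z_k(B^0)}(t+sh_k^{1/2}),\qquad\forall\,t\in I_s.
$$
Translations that tend to $0$ do not change weak$^*$ limits. This proves \eqref{sweep}.

\smallskip
\noindent{\bf Step 2.} We show that the vectors
\begin{equation}\label{span}
\int_Ic(t)\,w_{B_j}(t)\,K_{\rho,t}^{-1}f_j\,dt,\qquad j\ge1,\quad c\in L^\infty(I),
\end{equation}
span a dense subspace of $\cH$. A continuous functional on $\cH$ is given by the $L^2$ pairing with some $\psi\in\cS'$. Suppose that $\psi$ is orthogonal to all the vectors \eqref{span}. The adjoint of $K_{\rho,t}^{-1}$ is a nonzero multiple of $K_{\rho,t}$. Hence, for every rational ball $B$,
$$
K_{\rho,t}\psi=0\ \mbox{ in }B\quad\mbox{for a.e. $t$ such that }w_B(t)>0 .
$$

Fix $s\in\R$. By \eqref{sweep}, $K_{\rho,t}\psi=0$ in $B(y_0+sV,\delta)$ for a.e. $t\in Z\cap I_s$. Put $\psi_*=K_{\rho,t_*}\psi$. By \eqref{short}, and since $L(t)\to{\rm Id}$,
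$$
e^{iS(t)D\cdot D/2}\psi_*=0\ \mbox{ in }B(y_0+sV,\delta/2)\quad\mbox{for a.e. $t\in Z$ near }t_* .
$$
Since $p(x,\cdot)$ is a Euclidean norm, the matrix $H=\partial^2_{\xi\xi}p(\Phi_{t_*}\rho)$ is nonnegative, and its kernel is spanned by $\xi_*=\xi_\rho(t_*)$. Theorem \ref{uc} therefore gives
$$
\psi_*=0\quad\mbox{in }B(y_0+sV,\delta/2)+\{y\in\R^n\ |\ \xi_*\cdot y=0\}.
$$
By Euler's identity, $\xi_*\cdot V=p(\Phi_{t_*}\rho)>0$. So these open sets cover $\R^n$ as $s$ runs over $\R$. Thus $\psi_*=0$, and $\psi=0$.

\smallskip
\noindent{\bf Step 3.} By Step 2, there are $J_0$ and $\tilde c_1,\dots,\tilde c_{J_0}\in L^\infty(I)$ such that
$$
\Big\|e_0-\sum_{j=1}^{J_0}\int_I\tilde c_j\,w_{B_j}K_{\rho,t}^{-1}f_j\,dt\Big\|_\cH\le\varepsilon/2 .
$$
We have $K_{\rho_k,t}^{-1}f_j\to K_{\rho,t}^{-1}f_j$ in $\cH$, uniformly in $t$. Also, for every $F\in L^1(I;\cH)$,
$$
\int_I(\chi_{Z_k(B_j)}-w_{B_j})F\,dt\to0\quad\mbox{in }\cH,
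$$
as one sees by approximating $F$ by simple functions. Put $c_j=\tilde c_j\chi_{Z_k(B_j)}$ for $j\le J_0$, and $c_j=0$ otherwise. For large $k$, these functions are bounded by $k$ and satisfy \eqref{reach} at $(h_k,\rho_k)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Let $\|v\|=1$ and $\phi(t)=U(t)v$. Fix $\varepsilon>0$, and take $J$ from Lemma \ref{lreach}. Let $\rho\in\cO$, $j\le J$ and $t\in Z(B_j;h,\rho)$. By the unitarity of $U(t-t_0)$ and by \eqref{prop},
$$
\big(\phi(t_0),W_\rho K_{\rho,t}^{-1}f_j\big)=\big(\phi(t),W_{\Phi_t\rho}f_j\big)+\big(\phi(t),W_{\Phi_t\rho}r_h\big)+O(h^n).
$$
The function $W_{\Phi_t\rho}f_j$ is supported in $\omega$. So we may replace $\phi(t)$ by $\chi_\omega\phi(t)$ in the first term on the right.

Combining this with \eqref{reach} and Lemma \ref{lbes}, we obtain, for every $\rho\in\cO$,
\begin{align*}
|(\phi(t_0),W_\rho e_0)|\le{}&\varepsilon\,\cW[\phi(t_0)](\rho)+C_J\int_I\cW[\chi_\omega\phi(t)](\Phi_t\rho)\,dt\\
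&+o(1)\int_I\cW[\phi(t)](\Phi_t\rho)\,dt+C_Jh^n .
\end{align*}
Here $o(1)\to0$ as $h\to0$ with $J$ fixed, uniformly in $\rho$ and $v$. Square this inequality and integrate it over $\cO$. Since $\Phi_t$ is injective and preserves volume, Lemma \ref{lbes} gives
$$
h^{-n}\int_\cO|(\phi(t_0),W_\rho e_0)|^2d\rho\le C\varepsilon^2+C_J'\int_I\|\chi_\omega\phi(t)\|^2dt+o(1),
$$
where $C$ does not depend on $\varepsilon$. Choose first $\varepsilon$ with $C\varepsilon^2\le\eta/2$, and then $h_\eta$ small. This yields \eqref{keyest}.
\end{proof}

\section{Applications to stabilization and optimal control}\label{sapp}

First, let $\partial M=\emptyset$, and consider the damped wave equation
\begin{equation}\label{damp}
y_{tt}-\Delta y+b(x)y_t=0,\qquad b=\sum_{i=1}^Nb_i\chi_{\omega_i},
\end{equation}
where the $b_i\ge0$ are continuous on $M$ and the $\omega_i$ are open sets with porous boundary. Put $\bar b=\sum_ib_i\chi_{\overline{\omega_i}}$. The equation is {\it uniformly stable} if the energy $E(t)=\|\nabla y(t)\|^2+\|y_t(t)\|^2$ satisfies $E(t)\le Ce^{-ct}E(0)$, with $C,c>0$ independent of the solution.

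\begin{corollary}\label{cstab}
The equation \eqref{damp} is uniformly stable if and only if
\begin{equation}\label{gb}
\inf_\gamma\int_0^T\bar b(\gamma(t))\,dt>0\quad\mbox{for some }T>0 .
\end{equation}
\end{corollary}

\begin{proof}
By Haraux's argument \cite{Ha}, uniform stability holds if and only if there are $T$ and $C$ such that every undamped wave $z$ satisfies
\begin{equation}\label{har}
\|\nabla z(0)\|^2+\|z_t(0)\|^2\le C\int_Qb|z_t|^2\,dxdt .
\end{equation}
Assume \eqref{har}. Apply it with $z_t$ equal to the wave \eqref{beam} minus its mean value, which tends to $0$. Since $\bar b\ge b$ is upper semicontinuous, letting $h\to0$ gives \eqref{gb}.

Conversely, assume \eqref{gb}, and let $\varepsilon>0$. Choose finite unions $V_i$ of small open balls with $\{b_i\ge2\varepsilon\}\subset V_i\subset\{b_i>\varepsilon\}$, and put $\omega=\bigcup_i(\omega_i\cap V_i)$. Then $\partial\omega$ is porous, $b\ge\varepsilon\chi_\omega$, and $\bar b\le2N\varepsilon$ outside $\clo$. For small $\varepsilon$, \eqref{gb} therefore implies {\bf (G)}. By Theorem \ref{main}, \eqref{gar} holds with $a=0$ and $G=0$. Applying it to $\phi=z_t$ gives \eqref{har}.
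\end{proof}

\begin{remark}
The condition of Burq and G\'erard \cite{BG} requires that, for some $T$, the averages of $b$ over the $\varepsilon$-neighborhoods of all geodesics of length $T$ stay above a positive constant as $\varepsilon\to0$. The upper limit of such an average is at most $C\int_0^T\bar b(\gamma(t))dt$. Hence their condition implies \eqref{gb}. It is thus sufficient for uniform stability on every closed manifold, for all dampings of the form \eqref{damp}.
\end{remark}

Next, let $M$ be the closure of a smooth bounded domain of $\R^n$. Consider the linear quadratic problem of \cite[Subsection 6.1]{LLZ}: for given $q,r\in L^\infty(Q)$, minimize
$$
\frac12\int_Q\big(q|y|^2+r|u|^2\big)\,dxdt
$$
subject to the equation in \eqref{sys}, with prescribed initial and final states. Let $\mathcal R$ be the set of final states of \eqref{sys} with $\|u\|_{L^2(Q)}\le1$.

\begin{corollary}\label{copt}
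Suppose that {\bf (P)} and {\bf (R)} hold. Then $\mathcal R$ is finite codimensional, in the sense of \cite[Definition 2.2]{LLZ}, if and only if {\bf (G)} holds. In this case, for every optimal pair $(\bar u,\bar y)$ there is a pair $(\psi^0,\psi)\ne(0,0)$, with $\psi^0\in\R$ and $\psi=0$ on $(0,T)\times\partial M$, such that
$$
\psi_{tt}-\Delta\psi+a\psi=\psi^0q\bar y\qquad\mbox{and}\qquad\psi^0r\bar u+\chi_\omega\psi=0\quad\mbox{in }Q .
$$
\end{corollary}

\begin{proof}
By \cite[Theorem 3.1]{LLZ}, $\mathcal R$ is finite codimensional if and only if \eqref{sys} is finite codimensional exactly controllable. The first assertion thus follows from Theorem \ref{main}. The second is then \cite[Proposition 6.1]{LLZ}.
\end{proof}

\section{Two examples}\label{sex}

In both examples, the geometric control condition fails for every $T$.

\subsection{Example 1. Polyhedra in a torus of any dimension}

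Let $M=\R^n/\mathbb Z^n$, and write $x=(x',x_n)$. The hyperplanes $x_i\in\frac12\mathbb Z$, $i<n$, cut $\R^{n-1}/\mathbb Z^{n-1}$ into $N=2^{n-1}$ open cubes $C_1,\dots,C_N$. Put
$$
\omega=\bigcup_{j=1}^N\Big(C_j\times\Big(\frac{j-1}N,\frac jN\Big)\Big)\ \cup\ \bigcup_{i<n}\Big\{\frac14<x_i<\frac34\Big\}.
$$
The closed geodesic $x'=0$ never meets $\omega$. Let $T\ge5n$, and consider a geodesic with unit velocity $V$.

If $|V_i|\ge1/(5n)$ for some $i<n$, then $x_i$ runs through a full period. The geodesic then spends a time at least $1/2$ in $\omega$.

Otherwise $|V_n|\ge1/2$, and each $x_i$ with $i<n$ crosses $\frac12\mathbb Z$ at most once during $[0,2n]$. So, on one of the $n$ intervals $(2l-2,2l)$, the point $x'$ stays in a single cube $\overline{C_j}$ while $x_n$ runs through a full period. The geodesic then spends a time at least $1/N$ in $\clo$.

Thus {\bf (G)} holds. The wave equation is exactly controllable from $\omega$, and the damping $\chi_\omega$ makes it uniformly stable.

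\subsection{Example 2. A half of the disk}

Let $M$ be the closed unit disk, $\omega=\{x\in M\ |\ x_1>0\}$ and $T\ge9$. The vertical diameter never meets $\omega$. A ray either glides along the circle, or is reflected at points that advance by a constant angle $\theta\in(0,\pi]$.

If the ray glides, or if $\theta\le2\pi/3$, it reaches the arc $x_1\ge1/2$ before the time $2+2\pi$. It then stays in $\omega$ for a time $1/2$.

Let $\theta>2\pi/3$. The abscissas $s_1,s_2,s_3$ of the first three reflection points satisfy
$$
s_1+2|\cos\theta|\,s_2+s_3=0,\qquad1\le2|\cos\theta|\le2 .
$$
If they all vanish, the ray is the vertical diameter, which lies in $\clo$ and is transversal. Otherwise $\max_ks_k\ge\frac13\max_k|s_k|>0$. Then $x_1>0$ on at least a quarter of a chord, whose length exceeds $\sqrt3$.

Thus {\bf (P)}, {\bf (R)} and {\bf (G)} hold. The disk is exactly controllable from its half when $a=0$, and Corollary \ref{copt} applies for every $a\in L^\infty(Q)$.

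\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lprop}]
{\bf Step 1.} The formula \eqref{prop} and the properties in {\bf (1)} are stable under composition. So it is enough to consider three operations: the propagation for a short time $t$ inside a chart, a change of chart, and the propagation for a short time through one transversal reflection. Microlocally near the bicharacteristic, and up to $O(h^\infty)$ in $L^2$, each of them has the form
\begin{equation}\label{fio}
v\longmapsto(2\pi h)^{-n}\iint e^{i(\vartheta(z,\eta)-w\cdot\eta)/h}\,\sigma(z,\eta;h)\,v(w)\,dw\,d\eta .
\end{equation}
Here $\vartheta$ is real and homogeneous of degree one in $\eta$, the matrix $\partial^2_{\eta z}\vartheta$ is invertible, and the associated canonical map is $(\partial_\eta\vartheta,\eta)\mapsto(z,\partial_z\vartheta)$. The symbol $\sigma=\sigma_0+O(h)$ has small compact support, and $\sigma_0\ne0$ on the bicharacteristic. Both $\vartheta$ and $\sigma$ depend smoothly on $t$.

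In the first case, \eqref{fio} is the Lax parametrix (\cite[Chapter 10]{Zw}), and
\begin{equation}\label{eik}
\vartheta=z\cdot\eta-t\,p(z,\eta)+O(t^2)
\end{equation}
together with all derivatives in $(z,\eta)$. In the second case, it is the Fourier inversion formula. In the third case, $\vartheta$ is the reflected solution of the eikonal equation, which agrees with the incident phase on $\partial M$ (\cite{Ch}).

\smallskip
\noindent{\bf Step 2.} Let $\rho'=(x',\xi')$ be the image of $\rho=(x,\xi)$. Substitute $z=x'+h^{1/2}y$ and $\eta=\xi+h^{1/2}\zeta$. The cut-off functions contribute $O(h^\infty)$, and up to such errors \eqref{fio} maps $W_\rho\varphi$ to $W_{\rho'}\varphi_h$, where
$$
\varphi_h(y)=(2\pi)^{-n}\int e^{i\Theta_h(y,\zeta)}\sigma(z,\eta;h)\hat\varphi(\zeta)\,d\zeta,\qquad
\Theta_h=\frac{\vartheta(z,\eta)-x\cdot\eta-\xi'\cdot(z-x')}{h}.
$$
At $(x',\xi)$ we have $\partial_\eta\vartheta=x$ and $\partial_z\vartheta=\xi'$, and $\vartheta=x\cdot\xi$ by homogeneity. Hence $\Theta_h$ and its gradient vanish at $(y,\zeta)=0$. On the support of $\sigma$, its derivatives of order at least two are bounded uniformly in $h$. Moreover, the invertibility of $\partial^2_{\eta z}\vartheta$ gives
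$$
|y|\le C(|\partial_\zeta\Theta_h|+|\zeta|).
$$
Repeated integration by parts in $\zeta$ therefore shows that $\varphi_h$ is bounded in $\cS$.

As $h\to0$, $\Theta_h$ converges locally uniformly to the quadratic Taylor term of $\vartheta$ at $(x',\xi)$. Thus $\varphi_h$ converges locally uniformly to
$$
(K\varphi)(y)=\sigma_0(x',\xi)\,e^{iAy\cdot y/2}\big(e^{iSD\cdot D/2}\varphi\big)(Ly),
$$
where $A=\partial^2_{zz}\vartheta$, $S=\partial^2_{\eta\eta}\vartheta$ and $L=\partial^2_{\eta z}\vartheta$ are evaluated at $(x',\xi)$. Bounded subsets of $\cS$ are relatively compact, so the convergence holds in $\cS$, with the stated uniformity. The operator $K$ clearly has the properties in {\bf (1)}.

Finally, apply this computation to the propagation from $t_*$ to $t$. Together with \eqref{eik}, it gives \eqref{short} and the expansions of $L(t)$ and $S(t)$.
\end{proof}

\end{document}
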